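# Every Small ReLU Network Is a Soup of Two Noisy Copies: The Expressive Power of Layer-wise Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer-wise learned soup mixes $K$ models of depth $L$ using $O(KL)$ coefficients. With extrapolated coefficients, such soups have been observed to need fewer models and to depend little on their quality. We study which functions they can express. We consider scalar-output ReLU networks, with or without skip connections, in which every weight matrix and every bias vector has its own unrestricted mixing coefficients. Take any pre-trained network and $K$ copies of it, perturbed by independent isotropic Gaussian noise of arbitrarily small variance. Let $s=n+N$ and $2\le K\le s$, and let the depth be at least $CNs/K$ and the width at least $Cs^2/K$, for an absolute constant $C$. We prove that, with probability at least $1-e^{-s}$, the soups of these copies represent *every* ReLU network with $n$ inputs and $N$ hidden units *exactly* on any bounded set. In particular, two models and two scalars per layer suffice. The number of coefficients is optimal for this class up to a constant factor when $n\ge2$. With $s+2$ models, depth $O(N)$ and width $O(s)$, the conclusion holds for almost every choice of models. These are existence results, and the coefficients can be very large.

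## 1 Introduction

A model soup [2] averages the weights of several fine-tuned models. Li et al. [1] learn the soup on validation data and enlarge its search space in two ways: each layer has its own coefficients, and the coefficients range over a hyperplane instead of the simplex. The resulting method, MEHL-Soup+, matches the greedy soup with about half as many models. It also loses little accuracy when the best 42 of 72 models are removed.

These findings raise a basic question. How much of a learned soup is supplied by the models, and how much by the coefficients? A soup is usually understood as recombining what its ingredients have already learned. On that view, two nearly identical models should offer almost nothing, and a few scalars per layer should be unable to create a prescribed new feature.

We show that this view fails for the search space of [1]. Extrapolation amplifies any difference between the ingredients, however small. Depth then composes these differences, and the coefficients can steer the composition precisely enough to wire up an arbitrary small network. Our contributions are the following.

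- **Two noisy copies suffice.** For any sufficiently deep and wide pre-trained ReLU network, layer-wise soups of $K\ge2$ Gaussian perturbations contain all scalar ReLU networks with $n$ inputs and $N$ hidden units, with high probability. They use $O(N(n+N))$ coefficients, so models and layers can be traded against each other at a fixed product $KL$ (Theorem 1).
- **With more models, no noise assumption is needed.** For $K\ge n+N+2$, the conclusion holds for Lebesgue-almost every choice of ingredients (Theorem 2). For $K=2$ and $n\ge3$ this stronger statement is false (Proposition 1).
- **The count is optimal.** For $n\ge2$, no choice of ingredients allows fewer than $N(n+N)/4$ coefficients. Hence a soup whose coefficients are shared across layers needs that many *models* (Theorem 3).

## 2 Related Work

**Weight Averaging.** Common analyses of soups are local. Wortsman et al. [2] compare soups with ensembles through a second-order expansion. Wang et al. [3] and Huang et al. [4] use quadratic loss models to obtain a variance term that decays with the number of equally weighted models. Such analyses do not describe the whole hyperplane.

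**Subspace Training.** Networks can be trained in random low-dimensional subspaces [5] or as learned combinations of random networks [6]. Larsen et al. [7] relate the required dimension to the Gaussian width of loss sublevel sets. For layer-wise subspaces, our result bounds this dimension in terms of the size of any network that solves the task.

**Expressivity with Frozen Weights.** The closest theorems show that a frozen network can emulate a smaller one by training normalization parameters [8, 9], low-rank adapters [10], biases [11] or pruning masks [12, 13]. Each of these methods can address individual neurons or weights. A soup coefficient moves a whole tensor along a direction that cannot be chosen. In control theory, a few scalar controls on generic vector fields can interpolate any finite data set [14, 15]. Those results are qualitative, and they reuse the same vector fields and switch them off at will. Here each layer is used once. We borrow the standard device of linearizing ReLU units with large biases, which also appears in [8, 10].

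**Preliminary.** Let $\sigma(a)=\max(a,0)$. The *host* network maps $h_0=x\in\mathbb R^n$ to $f_\theta(x)=a_L\in\mathbb R$ by
$$a_l=W_lh_{l-1}+\sum_{i\le l-2}S_{l,i}h_i+b_l,\qquad h_l=\sigma_l(a_l).\tag{1}$$
Its parameters are $\theta=(W_l,b_l)_{l\le L}$. The matrices $S_{l,i}$ are arbitrary fixed skip connections. Each $\sigma_l$ is $\sigma$ or the identity, and no two consecutive hidden layers are linear. All hidden widths are at least $d$. This covers multilayer perceptrons and stacks of residual blocks $h\mapsto h+W'\sigma(Wh+b)+b'$.

Given *ingredients* $\theta_1,\dots,\theta_K$, a **layer-wise soup** takes
$$W_l=\bar W_l+\sum_{k}\alpha_{l,k}\big(W_l^{(k)}-\bar W_l\big),\qquad b_l=\bar b_l+\sum_k\alpha'_{l,k}\big(b_l^{(k)}-\bar b_l\big),\tag{2}$$
where bars denote averages over the ingredients and the coefficients are real. This is the search space of MEHL-Soup+ [1], with each parameter tensor treated as a layer. It has $2(K-1)L$ free coefficients.

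An **$N$-unit circuit**, $N\ge1$, is a function $f^\star$ computed from $z_i=x_i$ ($i\le n$) by
$$z_{n+j}=\sigma\Big(\sum_{i<n+j}w_{ji}z_i+c_j\Big)\quad(j\le N),\qquad f^\star(x)=\sum_{i\le n+N}w_{N+1,i}z_i+c_{N+1}.$$
Every scalar feedforward ReLU network with at most $N$ hidden units has this form, whatever its depth or wiring. We write $s=n+N$, so a circuit has $\Theta(Ns)$ parameters. The ingredients are **$N$-universal** if, for every $N$-unit circuit $f^\star$ and every bounded $\mathcal X\subset\mathbb R^n$, some layer-wise soup equals $f^\star$ on $\mathcal X$.

## 3 Methodology

We first use the bias coefficients to make all but $N$ units of the host linear (Sec. 3.1). We then reduce universality to a single system of equations that does not involve the target (Sec. 3.2), and solve this system one block of layers at a time (Sec. 3.3). The theorems follow in Sec. 3.4.

### 3.1 Saturating the Host

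Fix an orthonormal basis $\nu_0,\dots,\nu_{K-2}$ of the zero-sum vectors in $\mathbb R^K$. Put $G_{l,a}=\sum_k\nu_a[k]W_l^{(k)}$ and $g_{l,a}=\sum_k\nu_a[k]b_l^{(k)}$, where $v[k]$ is the $k$th entry of $v$. Abbreviate $G_l=G_{l,0}$ and $g_l=g_{l,0}$. Then (2) says
$$W_l\in\bar W_l+\operatorname{span}_a G_{l,a},\qquad b_l\in\bar b_l+\operatorname{span}_a g_{l,a}.$$

**Layout.** Let $m\ge3$ be odd and $L\ge(N+1)(m+2)$. Choose layers $0=l_0<l_1<\dots<l_{N+1}=L$ with gaps at least $m+1$, such that $l_1,\dots,l_N$ are ReLU layers. We call these $N$ layers *gate layers* and their first units *gates*. *Block $j$* consists of the $m$ layers just before $l_j$. Its 2nd, 4th, …, $(m-1)$th layers are *control layers*, so no two control layers are adjacent.

Each control layer has $q$ real controls, where $q=1$ if $K=2$ and $1\le q\le K-2$ otherwise. A block thus has $M=q(m-1)/2$ controls. Let $t$ collect the controls of all blocks.

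**Weights.** For $\delta>0$, set $W_l=\hat W_l/\gamma_l$, where
$$(\hat W_l,\gamma_l)=\begin{cases}(G_l+\delta\bar W_l,\ \delta)&\text{on non-control layers},\\ \big(G_l+\sum_{a=1}^qt_{l,a}G_{l,a}+\delta\bar W_l,\ \delta\big)&\text{on control layers if }K\ge3,\\ (G_l+t_{l}\bar W_l,\ t_l)&\text{on control layers if }K=2.\end{cases}$$
When $K=2$ we require $t_l>0$. All of these are soup weights. Write $\Gamma_l=1/(\gamma_1\cdots\gamma_l)>0$ and $\Gamma_0=1$.

**Masks.** Each hidden layer receives a coordinate projection $D_l$. On linear layers, $D_l=I$. On non-gate ReLU layers, $D_l$ keeps the positive entries of $g_l$. We change the sign of $g_l$ if necessary, so that at least half are kept. On gate layers, $D_l$ keeps the positive entries of
$$r_l=v_l-\frac{v_l[1]}{g_l[1]}\,g_l,\qquad v_l=\begin{cases}G_lD_{l-1}g_{l-1}&K=2,\\ \pm g_{l,1}&K\ge3.\end{cases}$$
For $K\ge3$ we choose the sign so that $\operatorname{rank}D_l\ge(d-1)/2$. Note that $r_l[1]=0$. Throughout, we discard the null set of ingredients for which another entry of $r_l$, or an entry of $g_l$, vanishes.

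The biases will be chosen so that, on $\mathcal X$,
$$h_l=D_la_l\ \text{ on non-gate hidden layers},\qquad h_{l_j}=D_{l_j}a_{l_j}+\zeta_{n+j}e_1\ \ (j\le N),\tag{3}$$
where $\zeta_{n+j}=\sigma(a_{l_j}[1])$.

### 3.2 Blank Soups

Under (3), the host is an affine system driven by $s$ *sources*. Source $i\le n$ has value $\zeta_i=x_i$ and enters layer $\lambda_i=0$ along $e_i$. Source $n+j$ has value $\zeta_{n+j}$ and enters layer $\lambda_{n+j}=l_j$ along $e_1$.

To follow source $i$, let $u_{\lambda_i}$ be its entry direction and $u_l=0$ for $l<\lambda_i$. For $l>\lambda_i$ put
$$p_l=\hat W_lu_{l-1}+\sum_{i'\le l-2}\gamma_{i'+1}\cdots\gamma_l\,S_{l,i'}u_{i'},\qquad u_l=D_lp_l.\tag{4}$$
For $j\le N+1$ and $i<n+j$, define the *coupling* $\Phi_{ji}(t,\delta)=p_{l_j}[1]$. It is a polynomial in $(t,\delta)$. If (3) holds below layer $l_j$, then (1) gives
$$a_{l_j}[1]=\Gamma_{l_j}\sum_{i<n+j}\Phi_{ji}(t,\delta)\,\frac{\zeta_i}{\Gamma_{\lambda_i}}+\text{constant}.\tag{5}$$

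We call $t^*$ **blank** if $\Phi(t^*,0)=0$ and $\partial_t\Phi(t^*,0)$ is surjective. When $K=2$, we also require its entries to be positive. At a blank point, no gate receives any signal, and all sufficiently small couplings can be reached nearby. Since ReLU is positively homogeneous, every circuit can be rescaled to have small weights. This leads to the following reduction.

**Lemma 1.** *If a blank point exists, the ingredients are $N$-universal.*

### 3.3 Finding a Blank Point Block by Block

Every skip term in (4) spans two consecutive layers, so it contains a factor $\delta$. At $\delta=0$, the couplings into layer $l_j$ are therefore given by a plain matrix product. They do not depend on later blocks. For each block we must find a real zero of $k\le s$ polynomials of degree $(m-1)/2$. The next lemma shows that $O(k)$ controls are enough.

Let $A_l\in\mathbb R^{d_l\times d_{l-1}}$, $1\le l\le m$, have independent $\mathcal N(0,1/d_l)$ entries. For even $l$, let $B_{l,1},\dots,B_{l,q}$ be independent copies of $A_l$ (*Gaussian case*), or let $q=1$ and $B_{l,1}$ be any fixed nonzero matrix (*fixed case*). Put $B_l(t)=\sum_at_{l,a}B_{l,a}$, with $B_l(t)=0$ for odd $l$. For a fixed injective $J\in\mathbb R^{d_0\times k}$ and a fixed $y\ne0$, define
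$$X(t)=(A_m+B_m(t))\cdots(A_1+B_1(t))J,\qquad F(t)=X(t)^\top y\in\mathbb R^k.$$

**Lemma 2.** *There are absolute constants $C_0\ge1$ and $c_0>0$ such that, in both cases:*

*(a) If $d_1,\dots,d_m>M+k$, then almost surely $X(t)$ is injective for every real $t$.*

*(b) If $M\ge C_0k$ and $d_1,\dots,d_m\ge4mM$, then with probability at least $1-e^{-c_0M}$, the map $F$ has a zero with positive entries at which its derivative is surjective.*

The difficulty in (b) is to control the nonlinear terms of $F$ without losing a power of $k$. We do this by allowing complex controls. The mean value inequality then turns a moment bound at single points into a uniform bound, and Cauchy's estimates control the derivatives.

### 3.4 Expressivity Analysis

**Assumption 1 (Noisy copies).** $\theta_k=\theta_0+\tau\xi_k$, where $\theta_0$ is any parameter vector, $\tau>0$ is arbitrary, and $\xi_1,\dots,\xi_K$ are independent standard Gaussian vectors.

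**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, $2\le K\le s$, and*
$$KL\ge CNs,\qquad Kd\ge Cs^2.$$
*Then the ingredients are $N$-universal with probability at least $1-e^{-s}$.*

A single draw of the ingredients serves all targets and all bounded domains. The conditions involve neither $\theta_0$, nor $\tau$, nor the size of the target's weights. ReLU circuits are dense in the continuous functions on a compact set [16]. Hence soups of two noisy copies are universal approximators as the depth and width grow.

**Theorem 2.** *If $K\ge s+2$, $L\ge5(N+1)$ and $d>4s$, then Lebesgue-almost every $K$-tuple of ingredients is $N$-universal.*

**Corollary 1.** *Replace ReLU in the host by a continuous $\tilde\sigma$ with $\tilde\sigma(a)-\sigma(a)\to0$ as $|a|\to\infty$, such as GELU, SiLU or softplus. Theorems 1 and 2 remain true with arbitrarily accurate uniform approximation on $\mathcal X$ in place of equality.*

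All proofs are given in Appendix A.

## 4 Further Comparison between Soups

**Layer-wise versus shared coefficients.** The coefficient counts in Theorems 1 and 2 cannot be improved by more than a constant factor, even with specially designed ingredients.

**Theorem 3.** *Let $n\ge2$. Suppose that every $N$-unit circuit is a uniform limit on $[0,1]^n$ of networks (1) whose parameters lie in a fixed affine space of dimension $r$. Then $r\ge Ns/4$.*

A layer-wise soup therefore needs $(K-1)L\ge Ns/8$. A hyperplane soup with coefficients shared across all tensors needs $K>Ns/4$ models, however deep or wide the host is.

**Hyperplane versus simplex.** Under Assumption 1, each tensor of a convex soup is within $\tau\max_k\|\xi_k\|$ of its pre-trained value. As $\tau\to0$, all uniform, greedy and softmax-weighted soups collapse to the single function $f_{\theta_0}$. Theorem 1 is unaffected by $\tau$, so extrapolation is essential to it.

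**Random versus generic ingredients.** For two models, Assumption 1 cannot be replaced by genericity.

**Proposition 1.** *Let the host be a ReLU multilayer perceptron with $n\ge3$, any depth, and any hidden widths at least $2$. There is a nonempty open set of pairs $(\theta_1,\theta_2)$ for which no layer-wise soup equals $x\mapsto x_3$ on $[0,1]^n$.*

**Fitting the validation set.** Soup coefficients are chosen on validation data. A perfect fit to these data need not reflect anything that the ingredients have learned.

**Corollary 2.** *There is an absolute constant $C'$ with the following property. Suppose that Assumption 1 holds, $K\ge2$, $V\ge\max(n,K)^2$ and $K\min(L,d)\ge C'V$. With probability at least $1-e^{-\sqrt V}$, every data set of $V$ distinct inputs with real labels is fitted exactly by some layer-wise soup.*

## 5 Conclusion

Layer-wise extrapolation can do much more than recombine its ingredients. In a sufficiently deep and wide ReLU network, soups of two noisy copies express all $N$-unit circuits, using a constant number of coefficients per parameter of a general circuit. Any guarantee that such a soup resembles its ingredients must therefore use a bound on the coefficients or a property of the optimizer.

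Our coefficients are far larger than those learned in [1], and we do not claim that gradient descent finds them. The count is optimal for the class of all $N$-unit circuits, and may be improvable for sparse ones. We do not treat vector outputs, attention, normalization layers, or coefficients tied between weights and biases.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix a circuit $f^\star$ and a bounded set $\mathcal X$.

**Weights.** The implicit function theorem gives a bounded continuous map $t(\omega,\delta)$, defined near $(0,0)$, with
$$t(0,0)=t^*,\qquad \Phi(t(\omega,\delta),\delta)=\omega.$$
If $K=2$, we shrink the neighborhood so that the entries of $t$ stay positive.

Put $\varepsilon_i=1$ for $i\le n$ and $\varepsilon_{n+j}=\varepsilon^j$ for $j\le N$. Let $\varepsilon_{s+1}$ range over $[0,\varepsilon^{N+1}]$, and set
$$\omega_{ji}=w_{ji}\,\varepsilon_{n+j}/\varepsilon_i.$$
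Then $|\omega_{ji}|\le\varepsilon|w_{ji}|$. Fix $\varepsilon\in(0,1)$ small enough that $t(\omega,\delta)$ is defined for all these $\omega$ and all small $\delta$.

All $\gamma_l$ are bounded and $\gamma_1=\delta$. Hence $\Gamma_l\to\infty$ as $\delta\to0$, for every $l\ge1$ and uniformly in $\varepsilon_{s+1}$. Take $\delta$ small enough that $\Gamma_L\varepsilon^{N+1}>1$. By the intermediate value theorem, we can choose $\varepsilon_{s+1}$ so that
$$\Gamma_L\,\varepsilon_{s+1}=1.\tag{6}$$
If $K=2$, let $\hat r_l$ be the vector $r_l$ computed with $\hat W_l$ in place of $G_l$. We also take $\delta$ small enough that $\hat r_l$ and $r_l$ have the same signs on every gate layer.

**Biases.** We choose these in increasing order of $l$. We maintain (3) together with
$$\zeta_i=\Gamma_{\lambda_i}\varepsilon_iz_i\quad\text{on }\mathcal X,\tag{7}$$
which is immediate for $i\le n$. At each stage, all earlier activations are bounded on $\mathcal X$.

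On a non-gate hidden layer, take $b_l=\bar b_l+\beta_lg_l$. Then (3) holds for all large $\beta_l$.

On a gate layer $l=l_j$, equations (5) and (7) give
$$a_l[1]=\Gamma_l\varepsilon_{n+j}\sum_iw_{ji}z_i+\text{constant}.$$
We need this constant to equal $\Gamma_l\varepsilon_{n+j}c_j$, and every other entry of $a_l$ to have the sign of the corresponding entry of $r_l$.

- If $K\ge3$, take $b_l=\bar b_l+\beta_lg_l+\beta'_lr_l$. Since $g_l[1]\ne0=r_l[1]$, we can use $\beta_l$ to set the constant. A large $\beta_l'$ then sets the signs.
- If $K=2$, take $b_l=\bar b_l+\beta_lg_l$. For large $\beta_{l-1}$,
$$a_l=R(x)+\beta_{l-1}\delta^{-1}\hat W_lD_{l-1}g_{l-1}+\beta_lg_l,$$
where $R$ is bounded on $\mathcal X$ and does not depend on $\beta_{l-1}$ or $\beta_l$. Choose $\beta_l$, as a function of $\beta_{l-1}$, to set the constant. Then $a_l=\beta_{l-1}\delta^{-1}\hat r_l+O(1)$ as $\beta_{l-1}\to\infty$, so a large $\beta_{l-1}$ sets the signs.

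In both cases (3) holds, and positive homogeneity of $\sigma$ gives (7) for $i=n+j$.

At the output, (5), (6) and (7) give $a_L=\sum_iw_{N+1,i}z_i+\text{constant}$. Since $g_L\ne0$, the last bias coefficient can set this constant to $c_{N+1}$. ∎

### A.2 Proof of Lemma 2

For $v\in\mathbb R^k$, write $x_0=Jv$ and $x_l=(A_l+B_l(t))x_{l-1}$.

**Part (a).** Fix $l$ and all matrices except $A_l$. Consider the triples $(t,v,A_l)$ with $x_{l-1}\ne0$ and $x_l=0$. When $x_{l-1}\ne0$, the derivative of $x_l$ in $A_l$ is surjective. These triples therefore form a manifold of dimension $M+k+d_ld_{l-1}-d_l<d_ld_{l-1}$, and its projection onto the space of matrices $A_l$ is a null set. A union over $l$ proves (a).

**Part (b), Step 0: normalization.** The conclusion is unchanged if we multiply $J$ on the right by an invertible matrix, or rescale $y$ or a fixed $B_{l,1}$ by a positive number. So let $J$ have orthonormal columns and, in the fixed case, let $\|B_{l,1}\|_F^2=d_{l-1}$.

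Let $O_1,\dots,O_m$ be independent Haar orthogonal matrices, and let $O_0=I$. Multiplying each Gaussian matrix of layer $l$ by $O_l$ on the left and $O_{l-1}^\top$ on the right preserves the joint law. After cancellation, the effect on $F$ is to replace $y$ by $O_m^\top y$ and each fixed $B_{l,1}$ by $O_l^\top B_{l,1}O_{l-1}$. Since $l$ is even and $m$ is odd, these objects involve disjoint sets of rotations.

We may thus assume that $y$ is standard Gaussian, that each fixed matrix is uniformly rotated on both sides, and that $y$, the $A_l$ and the $B_{l,a}$ are all independent. In both cases, $B=B_{l,a}$ satisfies, for real unit vectors $x,x'$,
$$\mathbb E\,e^{\lambda\|Bx\|^2}\le e^{2\lambda}\quad(0\le\lambda\le q/4),\qquad \mathbb P\big(\sqrt{d_l}\,|x'^\top Bx|\ge\tfrac12\big)\ge\tfrac1{16}.\tag{8}$$

In the Gaussian case, $\|Bx\|^2\sim\chi^2_{d_l}/d_l$ and $q\le d_l$, which gives the first bound. In the fixed case, $\|Bx\|^2$ is a convex combination of the variables $d_{l-1}U_i^2$, with $U$ uniform on the sphere. By Jensen's inequality, it is dominated in convex order by $\chi_1^2$. The first bound follows from $(1-2\lambda)^{-1/2}\le e^{2\lambda}$ for $\lambda\le1/4$. In both cases, $\sqrt{d_l}\,x'^\top Bx$ has second moment $1$ and fourth moment at most $9$. The Paley–Zygmund inequality gives the second bound.

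For $u\in\mathbb C^M$ and real $v$, define the polynomials
$$\varphi(u)=M^{-1/2}F\big(u/(4\sqrt M)\big),\qquad\varphi_v(u)=v^\top\varphi(u).$$

**Step 1: moments at a complex point.** We show that
$$\big(\mathbb E|\varphi_v(u)|^p\big)^{1/p}\le e\sqrt{p/M}\qquad\text{for }\|v\|=1,\ \|u\|_\infty\le2,\ 2\le p\le M.\tag{9}$$
Let $t=u/(4\sqrt M)$, and let $t_l$ be its part in layer $l$. Then $p\|t_l\|^2\le q/4$ and $\sum_l\|t_l\|^2\le1/4$.

Fix a complex unit vector $x$ and condition on $w=B_l(t)x$. The variable $Z=\|A_lx+w\|$ is a $d_l^{-1/2}$-Lipschitz function of independent standard Gaussians, and
$$\mathbb EZ\le(1+\|w\|^2)^{1/2}\le1+\|w\|^2/2.$$
Gaussian concentration [17, Theorem 5.5] gives $\mathbb Ee^{p(Z-\mathbb EZ)}\le e^{p^2/(2d_l)}$. Since $Z^p\le e^{p(Z-1)}$,
$$\mathbb E[Z^p\mid w]\le\exp\Big(\frac{p\|w\|^2}2+\frac{p^2}{2d_l}\Big).$$

Next, $\|w\|^2/2\le\|B_l(\operatorname{Re}t)x\|^2+\|B_l(\operatorname{Im}t)x\|^2$. For real $t'$ and even $l$, the matrix $B_l(t')$ has the law of $\|t'_l\|B_{l,1}$. Split $x$ into real and imaginary parts as well. The bound on $\|w\|^2/2$ becomes $\|t_l\|^2$ times a convex combination of variables covered by the first inequality in (8). Convexity of the exponential yields
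$$\mathbb EZ^p\le\exp\Big(2p\|t_l\|^2+\frac{p^2}{2d_l}\Big).$$
The layers are independent and $d_l\ge4mM$, so $\mathbb E\|x_m\|^p\le e^{p/2+p/8}\le e^p$. Finally, $\varphi_v(u)=M^{-1/2}y^\top x_m$ and $\mathbb E_y|y^\top x_m|^p\le p^{p/2}\|x_m\|^p$. This proves (9).

**Step 2: a uniform bound.** The function $|\varphi_v|^M$ is subharmonic in each variable. At any point with $\|u\|_\infty\le1$, it is at most its average over the polydisc of radius $1$ centered at $u$. That average is at most $4^M$ times its average over the polydisc of radius $2$ centered at the origin. By (9) with $p=M$,
$$\mathbb E\sup_{\|u\|_\infty\le1}|\varphi_v(u)|^M\le(4e)^M.$$
Apply Markov's inequality on a $\frac12$-net of the unit sphere, of size at most $5^k$. Except with probability $5^ke^{-M}$,
$$|\varphi_v(u)|\le8e^2<60\qquad\text{for all }\|v\|=1,\ \|u\|_\infty\le1.$$
Cauchy's estimates now give, for all unit $v$ and real $u$ with $\|u\|_\infty\le\frac12$,
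$$\|\nabla\varphi_v(0)\|_1\le60,\qquad\|\nabla\varphi_v(u)-\nabla\varphi_v(0)\|_1\le960\|u\|_\infty.\tag{10}$$
For the second bound, take $\|a\|_\infty,\|a'\|_\infty\le1$ and consider $(z,z')\mapsto\varphi_v(u+za+z'a')$ on $|z|,|z'|\le\frac14$. Its mixed derivative at the origin has modulus at most $60\cdot16=960$. Integrating along the segment from $0$ to $u$ gives the claim.

**Step 3: the derivative is uniformly surjective.** Fix a unit vector $v$. The entries of $\nabla\varphi_v(0)$ are
$$\frac{y_l^\top B_{l,a}x_{l-1}}{4M},\qquad\text{where } x_{l-1}=A_{l-1}\cdots A_1Jv,\quad y_l=A_{l+1}^\top\cdots A_m^\top y.$$
Each of $\|x_{l-1}\|^2$ and $\|y_l\|^2/d_l$ is distributed as a product of at most $m$ independent variables $\chi^2_{d_i}/d_i$. Moreover,
$$\mathbb E(\chi^2_{d_i}/d_i)^{-M}=\prod_{j=1}^M\frac{d_i}{d_i-2j}\le\exp\frac{2M(M+1)}{d_i}\le e^{M/m}.$$
By Markov's inequality, all these products exceed $e^{-2}$, except with probability $2me^{-M}$.

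Condition on such $y,A_1,\dots,A_m$. By (8), the $M$ numbers $|y_l^\top B_{l,a}x_{l-1}|$ are independent, and each is at least $e^{-2}/2$ with probability at least $1/16$. By Chernoff's bound, at least $M/32$ of them are that large, except with probability $e^{-M/128}$. In that event,
$$\|\nabla\varphi_v(0)\|_1\ge4\kappa,\qquad\kappa:=1/(1024e^2).$$
Take a union bound over a $(\kappa/60)$-net of the sphere. The first bound in (10) then gives $\|\nabla\varphi_v(0)\|_1\ge3\kappa$ for every unit $v$. With $\rho=\kappa/960$, the second gives
$$\|\nabla\varphi_v(u)\|_1\ge\kappa\qquad\text{for all unit }v\text{ and real }u\text{ with }\|u\|_\infty\le2\rho.\tag{11}$$

**Step 4: finding the zero.** Let $u_0=(\rho,\dots,\rho)$, and fix $c_1\in(0,1)$ with $2e^2\sqrt{c_1}<\kappa\rho/2$. Use (9) with $p=c_1M$, which is at least $2$ when $C_0$ is large. Markov's inequality and a $\frac12$-net show that $\|\varphi(u_0)\|<\kappa\rho/2$, except with probability $5^ke^{-c_1M}$.

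We finish with a standard variational form of the open mapping argument [18]. Let $u$ minimize
$$\|\varphi(u)\|+\tfrac\kappa2\|u-u_0\|_\infty$$
over the real cube $\|u-u_0\|_\infty\le\rho$. The objective is smaller at $u_0$ than anywhere on the boundary, so $u$ is interior and has positive entries.

Suppose $\varphi(u)\ne0$, and put $v=\varphi(u)/\|\varphi(u)\|$. Move in the direction $-\operatorname{sign}\nabla\varphi_v(u)$. By (11), the first term decreases at rate at least $\kappa$, while the second increases at rate at most $\kappa/2$. This contradicts minimality. Hence $\varphi(u)=0$, and (11) shows that the derivative there is surjective.

The total failure probability is at most
$$5^k\big(e^{-M}+e^{-c_1M}\big)+(1+120/\kappa)^k\big(2me^{-M}+e^{-M/128}\big).$$
Since $m\le2M+1$, this is at most $e^{-c_0M}$ for $M\ge C_0k$ and suitable absolute constants. ∎

### A.3 Proof of Theorem 1

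Take $q=\max(1,K-2)$, so that $K/3\le q\le s$. Let $m=2\lceil C_1s/q\rceil+1$, with $C_1\ge C_0$ a large absolute constant. Then $C_1s\le M\le(C_1+1)s$ and $m=O(s/K)$. For $C$ large, the hypotheses imply $L\ge(N+1)(m+2)$ and $d\ge8mM$.

Under Assumption 1, the tensors $G_{l,a}$ and $g_{l,a}$ have independent $\mathcal N(0,\tau^2)$ entries and are independent of the averages. Condition on the matrices $\bar W_l$, which almost surely have no zero entry. Masks on non-gate layers depend only on the bias directions and have rank at least $4mM$.

We first check that all gate masks have rank at least $s$. For $K\ge3$ this holds by construction. For $K=2$, condition on $g_{l-1}$, $v_l[1]$ and $g_l[1]$. The entries $r_l[i]$, $i\ge2$, are then independent centered Gaussians. As $s\le(d-1)/4$, Hoeffding's inequality bounds the failure probability by $e^{-(d-1)/8}$ per gate.

Now set $\delta=0$ and choose the controls block by block. Let $J_j$ have as columns the vectors $u_l$ from (4) for the first $k=n+j-1$ sources, taken at the layer preceding block $j$. We maintain that $J_j$ is injective. The input sources start as the identity matrix. Every non-gate layer outside the blocks applies an independent Gaussian matrix with at least $s$ active rows, which almost surely preserves injectivity. In particular, $J_1$ is injective.

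Restrict the layers of block $j$ to their active units. Let $y$ be the first row of $G_{l_j}$, restricted to the active units of layer $l_j-1$. Both $J_j$ and $y$ are independent of the Gaussian matrices in the block. Up to positive rescaling of the matrices and controls, the vector $(\Phi_{ji})_i$ is the map $F$ of Lemma 2. We are in the Gaussian case if $K\ge3$, and in the fixed case, with submatrices of $\bar W_l$, if $K=2$.

Except with probability $e^{-c_0M}$, Lemma 2 gives positive controls at which these couplings vanish, their derivative is surjective, and the block's output matrix $X$ is injective. Select such controls measurably, using only $J_j$, $y$ and the block's matrices.

For $j\le N$, the source matrix after the gate layer is $[D_{l_j}G_{l_j}X,\ e_1]$, where $X$ is padded with zero rows. The matrix $X$ depends on $G_{l_j}$ only through its first row. So almost surely any $k$ of the other rows of $G_{l_j}X$ are linearly independent. The mask $D_{l_j}$ keeps at least $k$ of these rows and removes the first. The new source matrix is therefore injective, and so is $J_{j+1}$.

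The resulting $t^*$ satisfies $\Phi(t^*,0)=0$. The Jacobian $\partial_t\Phi(t^*,0)$ is block triangular with surjective diagonal blocks, so it is surjective. Thus $t^*$ is blank, and Lemma 1 applies. The failure probability is at most
$$(N+1)e^{-c_0M}+Ne^{-(d-1)/8}\le e^{-s}$$
for $C_1$ large. ∎

### A.4 Proof of Theorem 2

Gaussian and Lebesgue measure have the same null sets. It suffices to prove universality with probability one under Assumption 1, with $\theta_0=0$ and $\tau=1$.

Repeat Sec. A.3 with $m=3$ and $q=M=s$. Since $K\ge3$, the controls need not be positive, and every gate mask has rank at least $(d-1)/2\ge s$. The other masks have rank greater than $2s\ge M+k$, so Lemma 2(a) applies.

In place of Lemma 2(b), note that $F$ is now affine. Its linear part has the $s$ columns $J^\top A_1^\top B_{2,a}^\top A_3^\top y$. Almost surely $A_1J$ is injective and $A_3^\top y\ne0$. Given these, the columns are independent nondegenerate Gaussian vectors in $\mathbb R^k$, with $k\le s$. They span $\mathbb R^k$ almost surely, so $F$ has a zero with surjective derivative. Every step therefore succeeds with probability one. ∎

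### A.5 Proof of Corollary 1

Use the weights from Sec. A.1. For any $\mu>0$, the biases there can be chosen so that every ReLU unit other than a gate has pre-activation of absolute value at least $\mu$ on $\mathcal X$. Run the $\tilde\sigma$-network with the same parameters.

Let $\Delta=\sup|\tilde\sigma-\sigma|<\infty$. Since $\sigma$ is Lipschitz, the pre-activations of the two networks differ by at most a constant that depends on $\Delta$ and the weights, but not on $\mu$. As $\mu\to\infty$, the new network therefore satisfies (3) up to errors $o(1)$, with its own gate outputs $\tilde\zeta_{n+j}$.

Put $\tilde z_i=\tilde\zeta_i/(\Gamma_{\lambda_i}\varepsilon_i)$, with $\tilde z_i=x_i$ for $i\le n$. By (5), uniformly on $\mathcal X$,
$$\Big|\tilde z_{n+j}-\sigma\Big(\sum_iw_{ji}\tilde z_i+c_j\Big)\Big|\le\frac{\Delta}{\Gamma_{l_j}\varepsilon^j}+o(1),$$
and the output is $\sum_iw_{N+1,i}\tilde z_i+c_{N+1}+o(1)$. Keep $\varepsilon$ fixed, take $\delta$ small so that all $\Gamma_{l_j}$ are large, and then take $\mu$ large. These errors become arbitrarily small. They propagate through the fixed circuit $f^\star$ with bounded amplification, which proves the claim. ∎

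### A.6 Proof of Theorem 3

Let $a=\lfloor N/2\rfloor$ and $b=\lceil N/2\rceil$. Let $\mathcal V$ be the span of $1,x_1,x_3,\dots,x_n$ and the functions $\sigma(x_1-i/(a+1))$, $1\le i\le a$. These functions do not depend on $x_2$, and $\mathcal V$ has dimension $n+a$ on the cube. For $\psi_1,\dots,\psi_b\in\mathcal V$ of sup norm less than $1/(2b)$, the function
$$f^\star(x)=\sum_{j=1}^b\sigma\Big(x_2-\frac{j-1/2}{b}+\psi_j(x)\Big)$$
is an $N$-unit circuit. On the slice $x_2=j/b$, it equals a fixed constant plus $\psi_1+\dots+\psi_j$.

On each of these $b$ slices, choose $n+a$ points at which evaluation is injective on $\mathcal V$. The values of the circuits at the chosen points fill a nonempty open subset of $\mathbb R^{b(n+a)}$.

The values of the host at these points form a semialgebraic function of $r$ real variables. Neither semialgebraic maps nor closures increase dimension [19, Sec. 2.8]. Hence $r\ge b(n+a)\ge Ns/4$. ∎

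### A.7 Proof of Proposition 1

For each hidden layer, choose a matrix $R_l$ with two columns and one row per unit, such that any two rows are linearly independent. Put $R_0=[e_1,e_2]$ and $R_L=(1,0)$. Let $Q_\phi$ be the planar rotation by $\phi$. Consider all pairs of ingredients whose weight matrices are within $\eta$ of
$$R_lR_{l-1}^\top\quad\text{and}\quad R_lQ_{\pi/2}R_{l-1}^\top,$$
respectively, with arbitrary biases. Each soup matrix $W_l$ is then a positive multiple of $R_lQ_\phi R_{l-1}^\top+E$, for some $\phi$ and some $E$ with $\|E\|\le2\eta$.

Let $\mathcal C_l=\{y:\operatorname{dist}(y,\operatorname{range}R_l)\le\kappa\|y\|\}$. We claim that, for small enough $\kappa\in(0,\frac12)$, there is $c>0$ with
$$\|R_l^\top Dy\|\ge c\|Dy\|$$
for all $l\ge1$, all $y\in\mathcal C_l$ and all coordinate projections $D$. If $\operatorname{rank}D\le1$, this holds because the rows of $R_l$ are nonzero. Otherwise $R_l^\top DR_l$ is positive definite. Then $\|R_l^\top Dy\|/\|y\|$ is bounded below on $\operatorname{range}R_l$, and hence on $\mathcal C_l$ for small $\kappa$. There are finitely many pairs $(l,D)$, so the claim follows.

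Each $R_{l-1}$ has full column rank. For small $\eta$, the claim therefore gives $W_l^\top D\,\mathcal C_l\subset\mathcal C_{l-1}$ for every soup and every $D$. At almost every input, the gradient of the soup is $W_1^\top D_1W_2^\top\cdots D_{L-1}W_L^\top$ for some coordinate projections $D_l$. Starting from $1\in\mathcal C_L$, we see that this gradient lies in $\mathcal C_0$. But $e_3\notin\mathcal C_0$. ∎

### A.8 Proof of Corollary 2

Yun et al. [20, Theorem 3.1] show that a ReLU network with two hidden layers of widths $n_1,n_2$ can fit any labels in $[-1,1]$ on $V$ distinct inputs, provided $4\lfloor n_1/4\rfloor\lfloor n_2/4\rfloor\ge V$. Rescaling the output allows arbitrary real labels. So circuits with $N=8\lceil\sqrt V\rceil$ units fit every such data set. For this $N$, we have $K\le\sqrt V\le s\le17\sqrt V$. Theorem 1 applies with $C'=289C$. ∎
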